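# Majority rule with multiple candidates: a proof by a single permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krukowski proved that in choose-one elections with $m\geqslant 2$ candidates, in which abstentions and ties are allowed, majority (plurality) rule is characterized by anonymity, neutrality, the duel property, Pareto optimality and reducibility to subsocieties. He also showed that the duel property is redundant for $m\geqslant 4$. We give a shorter proof, in which one permutation of the candidates replaces both of his lemmas and the separate base case of his induction. The argument never uses anonymity, so this axiom is redundant for every $m\geqslant 2$. An example shows that the duel property cannot be dropped for $m=3$.

## 1. Introduction

"Un seul être vous manque, et tout est dépeuplé," wrote Lamartine in "L'Isolement": one person is missing, and the whole world is empty. Elections are seldom so sensitive. A clear winner who loses one ballot is at worst caught by a rival. If two candidates share the lead, however, the absence of one supporter hands the victory to the other side. We shall see that these two remarks are nearly all it takes to characterize majority rule.

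The classical characterization is due to May [4]. For two candidates, majority rule is the only method that treats voters equally (anonymity), treats candidates equally (neutrality) and responds positively to changes of opinion. Several later works remove the last condition or the restriction to two candidates:

- In 2002 Aşan and Sanver [1] worked with Pareto optimality and weak path independence instead of positive responsiveness.
- In 2003 Woeginger [5] characterized two-candidate majority rule by neutrality, Pareto optimality and a new axiom, reducibility to subsocieties. His theorem does not assume anonymity.
- In 2006 Goodin and List [2] carried May's axioms over to choose-one elections with many candidates.
- In 2023 Krukowski [3, Theorem 3] extended Woeginger's theorem to many candidates. He added anonymity and the duel property, the latter being redundant for four or more candidates.

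Our goal is to simplify the proof in [3], which is the only proof of the multiple-candidate theorem known to us. It is an induction on the number of voters, supported by three separate symmetry arguments. The first shows that an outsider cannot win a duel when there are at least four candidates [3, Lemma 1]. The second uses anonymity to show that tied candidates cannot win [3, Lemma 2]. The third starts the induction by handling a lone abstaining voter.

We replace all three with one line, equation (2) below. The idea is to apply reducibility *twice* to a tied election. The second application merely interchanges two candidates. By that point no other candidate has any votes, so we may rotate all the others at the same time. The outcome must be fixed by this permutation, and this forces a tie (with help from the duel property if there are exactly three candidates). The same computation verifies that majority rule is reducible to subsocieties, which [3] asserts without proof.

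The induction and the treatment of a clear winner follow [3]. For two candidates the result is Woeginger's. So, as we recall his argument, is the idea of combining neutrality with the reversal of votes in a tie. Our contribution is the second reduction together with the choice of permutation, which makes that idea work for any number of candidates. No result of these papers is used in our proofs.

## 2. Many candidates: notation and axioms

We use the model of [3], writing $k$ in place of the basis vector $e_k$. Fix $m\geqslant 2$ candidates $1,\ldots,m$. A *profile* is a sequence $P=(P_1,\ldots,P_n)$ of $n\geqslant 1$ ballots from $\{0,1,\ldots,m\}$, where $0$ is an abstention. A *social choice function* is a map
$$f:\bigcup_{n\geqslant 1}\{0,1,\ldots,m\}^n\longrightarrow\{0,1,\ldots,m\},$$
where the outcome $0$ is a tie. A permutation $\tau$ of the candidates acts on outcomes and, ballot by ballot, on profiles, with $\tau 0=0$.

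**Anonymity (A).** Reordering the ballots of $P$ does not change $f(P)$.

**Neutrality (N).** We have $f(\tau P)=\tau f(P)$ for every profile $P$ and every permutation $\tau$ of the candidates.

**Duel property (DP).** Call $P$ a *duel* between distinct candidates $i,j$ if all its ballots lie in $\{0,i,j\}$. For such a profile, $f(P)\in\{0,i,j\}$.

**Pareto optimality (PO).** Call $P$ a *Pareto profile* for candidate $k$ if all its ballots lie in $\{0,k\}$ and at least one equals $k$. For such a profile, $f(P)=k$.

A *leader* of $P$ is a candidate who has at least as many votes as every other candidate. Majority rule is defined by
$$\mathrm{Maj}(P):=\begin{cases}k&\text{if $k$ is the only leader of $P$,}\\ 0&\text{if $P$ has two or more leaders.}\end{cases}$$

It satisfies (A) and (N), because reordering ballots preserves the leaders and relabelling candidates relabels them. It satisfies (DP) because a sole leader has at least one vote, and (PO) because a candidate who alone receives votes is the sole leader.

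## 3. Reducibility to subsocieties, applied twice

The remaining axiom compares an election with those in which one voter is missing. Let $P^{-l}$ be the profile $P$ with its $l$-th ballot deleted.

**Reducibility to subsocieties (RS).** For every profile $P$ with $n\geqslant 2$ ballots,
$$f(P)=f\big(f(P^{-1}),\ldots,f(P^{-n})\big).$$

For $n\geqslant 2$ we put
$$P':=\big(\mathrm{Maj}(P^{-1}),\ldots,\mathrm{Maj}(P^{-n})\big),$$
and for $n=1$ we put $P':=P$. Thus $P$, $P'$ and $P'':=(P')'$ have the same length. All the vote counting we need is contained in one observation.

**Lemma 1.** *Let $P$ be a profile.*

*(a) If $\mathrm{Maj}(P)=k\neq 0$, then $P'$ is a Pareto profile for $k$.*

*(b) If $\mathrm{Maj}(P)=0$, then $P'$ is a duel between two candidates $i,j$ with equally many votes, and $P''$ is $P'$ with $i$ and $j$ interchanged.*

*Proof.* Both claims are trivial for $n=1$, so let $n\geqslant 2$.

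(a) After any one deletion $k$ is still a leader, so each entry of $P'$ is $k$ or $0$. Deleting a ballot other than $k$ (or any ballot, if all equal $k$) leaves $k$ the only leader, so $k$ occurs in $P'$.

(b) Since $P$ has at least two leaders, one deletion does not change the top score. Hence the leaders of $P^{-l}$ are the leaders of $P$ other than $P_l$. If $P$ has three or more leaders, then $P'$ and $P''$ consist of zeros, and any distinct $i,j$ will do. If $P$ has exactly two leaders $i,j$, then $P'$ arises from $P$ by interchanging $i$ and $j$ and turning all other ballots into $0$. The leaders of $P'$ are again exactly $i$ and $j$, so the same operation takes $P'$ to $P''$. ∎

**Theorem 2.** *Let $m\geqslant 2$. Majority rule satisfies* (A), (N), (DP), (PO) *and* (RS). *Conversely, suppose that a social choice function $f$ satisfies* (N), (PO) *and* (RS), *and also* (DP) *if $m=3$. Then $f=\mathrm{Maj}$.*

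*Proof.* Lemma 1 gives $\mathrm{Maj}(P')=\mathrm{Maj}(P)$, which is (RS) for majority rule. The other four axioms were checked in Section 2.

For the converse we use induction. Let $P$ have $n\geqslant 1$ ballots, and assume that $f=\mathrm{Maj}$ on all shorter profiles. Then
$$f(R)=f(R')\quad\text{for every profile $R$ with $n$ ballots,}\tag{1}$$
by (RS) if $n\geqslant 2$, and because $R'=R$ if $n=1$.

**Case 1: One leader.** If $\mathrm{Maj}(P)=k\neq 0$, then $f(P)=f(P')=k$ by (1), Lemma 1(a) and (PO).

**Case 2: Several leaders.** Take $i,j$ from Lemma 1(b). Let $\tau$ interchange $i$ and $j$ and permute the other $m-2$ candidates, if there are any, in a single cycle. Those candidates do not occur in $P'$, so $P''=\tau P'$. By (1) and (N),
$$f(P')=f(P'')=f(\tau P')=\tau f(P').\tag{2}$$
If $m\neq 3$, then $\tau$ fixes no candidate. If $m=3$, it fixes only the third candidate, who cannot win the duel $P'$ by (DP). Hence $f(P)=f(P')=0=\mathrm{Maj}(P)$. ∎

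Theorem 2 contains the whole of [3, Theorem 3]: the five axioms characterize majority rule, and (DP) is redundant for $m\geqslant 4$. It shows in addition that (A) is always redundant.

One may wonder whether the exception at $m=3$ is only an artefact of our permutation. It is suggested in [3], without an example, that (DP) is essential there. We close by confirming this. The result plays no part in the proof above.

**Theorem 3.** *For $m=3$ there is a social choice function which satisfies* (A), (N), (PO) *and* (RS) *but not* (DP).

*Proof.* For one voter put $g(a):=a$. For two voters, let $g(a,b)$ be the third candidate if $a,b$ are distinct candidates, and $\mathrm{Maj}(a,b)$ otherwise. Since $g(1,2)=3$, axiom (DP) fails. The other four axioms hold on these profiles, because (RS) for two voters says only that $g(a,b)=g(b,a)$.

Now let $n\geqslant 3$, and suppose that $g$ is defined and satisfies the four axioms for fewer than $n$ voters. For a profile $P$ with $n$ ballots put
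$$TP:=\big(g(P^{-1}),\ldots,g(P^{-n})\big).$$
By (A) and (N) for $n-1$ voters, $T$ commutes with reordering ballots and with relabelling candidates. By (N), the value of $g$ on $n-1$ abstentions is $0$. Together with (PO), this shows that $T$ maps Pareto profiles for $k$ to Pareto profiles for $k$.

Define $g(P):=k$ if $T^rP$ is a Pareto profile for candidate $k$ for all sufficiently large $r$, and $g(P):=0$ if there is no such candidate. The properties of $T$ just listed give (A), (N) and (PO) for $n$ voters. Finally, $g(TP)=g(P)$ by definition, which is (RS). ∎
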